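\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\se}{\sigma_\epsilon^2}
\newcommand{\sn}{\sigma_\eta^2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
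\DeclareMathOperator{\spn}{span}

\begin{document}

\title{\Large\textbf{Separating Measurement Error from Signal in\\ High-Dimensional Vector Autoregression without Sparsity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector autoregression observed with measurement error has two sources of noise. Under sparsity and a local contraction condition, Lyu, Kang and Li obtained error bounds for the two variances that improve with the dimension $p$ at a fixed length $T$. We ask whether this blessing of dimensionality survives when the transition matrix is unstructured. It does until $p\approx T$, and then it reverses. The minimax rate for the measurement error variance is $(pT)^{-1/2}$ when $T\gtrsim p\log p$. No polynomial rate is possible once $p/T$ exceeds every power of $\log p$, and consistent estimation is possible if and only if $T\ge p^{1-o(1)}$. Below this threshold, a fixed positive amount of measurement error cannot be distinguished from none. For symmetric transition matrices there is no reversal: the minimax rate is $(pT)^{-1/2}+T^{-1}$, with $p$ up to exponential in $T$. The main lower bound comes from a construction in which error-free feed-forward networks imitate measurement error to any prescribed order of moments.
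\end{abstract}

\section{Introduction}
\label{sec:intro}

This article concerns the stationary vector autoregression (VAR) with measurement error,
\begin{equation}\label{eq:model}
y_t=x_t+\epsilon_t,\qquad x_{t+1}=Ax_t+\eta_t .
\end{equation}
Only $y_1,\dots,y_T\in\RR^p$ are observed. The measurement errors $\epsilon_t\sim N(0,\se I)$ and the innovations $\eta_t\sim N(0,\sn I)$ are all independent, and $A$, $\se$ and $\sn$ are unknown.

\citet{LKL} used this model to infer directed connections between brain regions. Their tests for the entries of $A$ need both variances to within $o_p(T^{-1/2})$. They supply these by a sparse expectation-maximization (EM) algorithm, whose statistical error for $\se$ is of order $\sqrt{\log p/(pT)}$, and they describe the gain from large $p$ as a blessing of dimensionality. The sparsity of $A$ does not appear in that bound. It enters the hypotheses, together with an initial value in a region where the population EM map contracts. Since all $p$ coordinates share one error variance, one may hope that these hypotheses are only a convenience.

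We therefore ask how well $\se$ can be estimated when $A$ has no structure, and in particular when the series is too short for $A$ to be estimated. Fix $\rho\in(0,1)$, $\kappa\in(0,\rho^2)$ and $K\ge2$, and let
\[
\cP=\big\{(A,\se,\sn):\ \|A\|_2\le\rho,\ \ \|A\|_F^2\ge\kappa p,\ \ 0\le\se\le K,\ \ K^{-1}\le\sn\le K\big\}.
\]
The Frobenius condition keeps the model away from $A=0$, where only $\se+\sn$ is identified. Let $\cP_{\rm sym}$ be the subclass with $A=A^\top$. The minimax error over $\cP$ is
\[
\cR(\cP)=\inf\Big\{r>0:\ \inf_{\hat\sigma_\epsilon^2}\ \sup_{\cP}\ \PP\big(|\hat\sigma_\epsilon^2-\se|>r\big)\le1/4\Big\},
\]
and $\cR(\cP_{\rm sym})$ is defined in the same way.

In fixed dimension, separating an autoregressive signal from white noise is a classical problem \citep{Pagano,SB}. In high dimension, the work on model \eqref{eq:model} has centered on a sparse $A$. Besides \citet{LKL}, it includes the minimax bounds of \citet{DdC}, whose error bound treats $\se$ as known. Without sparsity, \citet{VLV} showed that a symmetric $A$ can be learned entrywise from $O(\log p)$ observations when there is no measurement error. In model \eqref{eq:model}, their estimator of the innovation variance targets the sum $\se+\sn$. The results closest to ours concern the residual variance in dense regression with independent observations. \citet{Dicker} treated a known design covariance, and \citet{KV18} showed that with an unknown, well-conditioned one, accuracy $\varepsilon$ takes about $p^{1-1/\log(1/\varepsilon)}$ observations. Their lower bound does not transfer to \eqref{eq:model}. In regression the design covariance can be chosen freely, and the relevant moments involve the powers of one symmetric matrix. Here the covariance is tied to $A$ by the Lyapunov equation, and the autocovariances at all lags, which need not commute, carry information on $\se$. We know of no earlier minimax result for $\se$ with a dense $A$ and $T<p$.

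We use two established tools. The first is the unbiased estimation of traces of matrix products from independent parts of a sample \citep{KV17,KV18}. The second is the comparison of two priors with matching moments \citep{LNS,CL}; see \citet{FOW} for a recent use with rotation-invariant mixtures. Our main contribution is the construction of the priors. They must match a noncommutative family of moments at infinitely many lags, while keeping both noises isotropic and the norm of $A$ below $\rho$.

The answer has three parts. First, we give an estimator based on three autocovariances. It attains the optimal rate $(pT)^{-1/2}$ when $T\ge Cp\log p$, and it is consistent whenever $T\ge p^{1-o(1)}$. It needs no sparsity and no initial value.

Second, we show that neither range can be much enlarged. Polynomial rates are lost when $p/T$ exceeds every power of $\log p$. When $T\le p^{1-\alpha}$ for a fixed $\alpha>0$, there is a constant $\delta_\alpha>0$ such that no test can distinguish $\se=0$ from $\se=\delta_\alpha$.

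Third, we show that this failure requires directed connections. Over $\cP_{\rm sym}$ the minimax rate is $(pT)^{-1/2}+T^{-1}$. Additional coordinates then help until $p\asymp T$, and do no harm afterwards.

Throughout, $p\ge2$. We write $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms, $\oplus$ for the direct sum, and $\otimes$ for the Kronecker product. For a $p\times p$ matrix, $\tau(M)=\tr(M)/p$. The total variation norm of a signed measure is $\|\nu\|$. The positive constants $c,C$ depend only on $(\rho,\kappa,K)$ and may change from line to line.

Section \ref{sec:est} develops the estimator, Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:sym} treats symmetric matrices. Section \ref{sec:disc} lists what remains open. The Appendix contains the proofs.

\section{Variance Estimation}
\label{sec:est}

\subsection{Estimation algorithm}

Let $\Sigma=\Cov(x_t)$ and $\Gamma_a=\Cov(y_{t+a},y_t)$. Then
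\begin{equation}\label{eq:YW}
\Sigma=A\Sigma A^\top+\sn I,\qquad \Gamma_0=\Sigma+\se I,\qquad \Gamma_a=A^a\Sigma\quad(a\ge1).
\end{equation}
For a trial value $s$ of $\se$, put
\[
F_1(s)=\Gamma_0-\Gamma_1(\Gamma_0-sI)^{-1}\Gamma_1^\top,\qquad
F_2(s)=\Gamma_2-\Gamma_1(\Gamma_0-sI)^{-1}\Gamma_1 .
\]
At the true value, $F_1$ is a multiple of the identity and $F_2$ vanishes. Neither fact alone identifies $\se$. The first holds for all $s$ when $A$ is a multiple of an orthogonal matrix, and the second holds for all $s$ when $A^2=0$. We combine them in the contrast
\[
\psi=u_1-u_2^2,\qquad u_1=\tau(F_1F_1^\top+F_2F_2^\top),\qquad u_2=\tau(F_1).
\]

\begin{proposition}\label{prop:ident}
There are constants $\chi_0>0$ and $0<z_0\le1/(4K)$, depending only on $(\rho,\kappa,K)$, such that for every parameter in $\cP$:
\begin{enumerate}[(a)]
\item $\chi_0(s-\se)^2\le\psi(s)\le C(s-\se)^2$ for $0\le s\le\se+z_0$;
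\item $\psi'(s)/(s-\se)\ge\chi_0$ for $0<|s-\se|\le z_0$.
\end{enumerate}
\end{proposition}

A sample covariance cannot be inverted when $T<p$, so we expand the inverse. With $c_0=2K/(1-\rho^2)$ and $P_s=I-(\Gamma_0-sI)/c_0$, substitute $(\Gamma_0-sI)^{-1}=c_0^{-1}\sum_{l\ge0}P_s^l$ into $u_1$ and $u_2$. Each becomes a series of \emph{terms} $\tau(M_1\cdots M_r)$ with bounded coefficients. Every factor is $P_s$, $\Gamma_a$ or $\Gamma_a^\top$ with $a\le2$. At most four factors of a term differ from $P_s$, and at most $Cr$ terms have $r$ factors.

\begin{algo}[Estimation of $\se$ with truncation degree $k$]\label{alg}\
\begin{enumerate}[1.]
\item For each $r\le k$, cut the series into $2r$ consecutive segments of length $\lfloor T/(2r)\rfloor$. Estimate each term with $r$ factors by computing its $i$th factor from the unbiased, uncentered sample autocovariances of segment $2i-1$.
\item Sum the estimated terms to obtain polynomials $\hat u_1(s)$ and $\hat u_2(s)$. Set $\hat\psi=\hat u_1-\hat u_2^2$.
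\item Return the smallest $s\in[0,K]$ with $\hat\psi(s)\le\chi_0z_0^2/2$ and $\hat\psi'(s)\ge0$. Return $K$ if there is none, or if $T<8k$.
\end{enumerate}
\end{algo}

The expansion may diverge for $s$ well above $\se$. Scanning upward from zero avoids that region.

\subsection{Estimation accuracy}

\begin{theorem}\label{thm:upper}
For a suitable $k$, the output $\hat\sigma_\epsilon^2$ of Algorithm \ref{alg} obeys the following bounds with probability at least $3/4$, at every parameter in $\cP$.
\begin{enumerate}[(a)]
\item If $T\ge Cp\log p$, then $|\hat\sigma_\epsilon^2-\se|\le C(pT)^{-1/2}$.
\item For all $p$ and $T$,
\[
|\hat\sigma_\epsilon^2-\se|\le C\exp\Big\{-\frac{c\log p}{\log(2+p\log p/T)}\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (a) recovers the rate of \citet{LKL}, without the logarithmic factor and for dense $A$, at the price of a longer series. Part (b) gives consistency in part of the range $T=o(p)$, although at a much slower rate. The next section shows that this deterioration is unavoidable.

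\section{Lower Bounds}
\label{sec:lower}

\subsection{Detection of measurement error}

Call a level $\delta>0$ \emph{undetectable} if every test $\Psi$ satisfies
\[
\sup_{\cP:\ \se=0}\PP(\Psi=1)+\sup_{\cP:\ \se=\delta}\PP(\Psi=0)\ge1-C/p .
\]
For large $p$ this implies $\cR(\cP)\ge\delta/2$.

\begin{theorem}\label{thm:lower}
Assume that $\kappa\le\rho^2/3000$.
\begin{enumerate}[(a)]
\item For each $\alpha\in(0,1)$ there is $\delta_\alpha>0$, depending only on $\alpha$ and $\rho$, that is undetectable for all large $p$ and all $T\le p^{1-\alpha}$.
\item For all large $p$ and all $T\le p/(\log p)^{49}$, the following level is undetectable:
\[
\delta=\exp\Big\{-\frac{450\,\log p\,\log\log p}{\log(p/T)}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Assume that $\kappa\le\rho^2/3000$, and let $p\to\infty$.
\begin{enumerate}[(a)]
\item $\cR(\cP)\to0$ if and only if $\liminf\log T/\log p\ge1$.
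\item $\cR(\cP)\asymp(pT)^{-1/2}$ if $T\ge Cp\log p$.
\item $\cR(\cP)\ge p^{-o(1)}$ if $\log(p/T)/\log\log p\to\infty$.
\end{enumerate}
\end{corollary}

Three comments are in order. First, the transition is abrupt. Just above $T=p$ the minimax error is about $1/p$, and just below it is larger than every negative power of $p$. In particular, the precision $o_p(T^{-1/2})$ is attainable uniformly over $\cP$ when $T\ge Cp\log p$, and is not when $T\le p/(\log p)^C$. Second, the theorem does not contradict \citet{LKL}. It shows that their rate for $p\gg T$ comes from their structural hypotheses, and cannot come from pooling the coordinates alone. Third, the hard instances have $\se+\sn=1$ and a nilpotent $A$. The bounds therefore apply to $\sn$ as well, and they persist if the total noise variance and all eigenvalues of $A$ are known.

\subsection{Moment matching}

Our priors take $A$ to be a random rotation of a direct sum of small independent blocks. After the rotation, the data are informative only through the inner products $y_s^\top y_t$, so it is their moments that we match.

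Let $B$ be a nilpotent $m\times m$ matrix, and let $(y_t)_{t\in\ZZ}$ follow \eqref{eq:model} with parameter $(B,\delta,1-\delta)$. For a symmetric array $W=(W_{st})_{s,t\in\ZZ}$ with finitely many nonzero entries, set
\begin{equation}\label{eq:Z}
Z_\delta(B)=\det(I-W)^{m/2}\ \EE\exp\Big(\frac12\sum_{s,t}W_{st}\,y_s^\top y_t\Big).
\end{equation}
Fix an order $k\ge1$. \emph{Functions of $W$ are identified with their Taylor polynomials of degree $k$ at $W=0$.} Note that $Z_\delta(B\oplus B')=Z_\delta(B)Z_\delta(B')$ and $Z_\delta(0)=1$. Let $b=\rho/16$, and let $B_0$ be the $2\times2$ matrix whose only nonzero entry is $b$, below the diagonal.

\begin{definition}\label{def:ladder}
Let $D\ge2$ be an integer and $M\ge1$. A \emph{$(k,D,M)$-ladder of height $n$} is a sequence of sets of nilpotent matrices $\cC_0=\{B_0\},\cC_1,\dots,\cC_n$ with the following properties for $1\le j\le n$.
\begin{enumerate}[(a)]
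\item Matrices in $\cC_j$ have size at most $D^{j+1}$ and spectral norm at most $2b$.
\item For $B\in\cC_{j-1}$ and $\delta\in[0,1]$, there is a finitely supported signed measure $\lambda_B$ on $\cC_j$ with
\[
Z_\delta(B)-Z_0(B)=\int Z_0\,d\lambda_B,\qquad \|\lambda_B\|\le M_j\delta,
\]
where the numbers $M_j$ satisfy $M_1\cdots M_j\le M^j$.
\end{enumerate}
\end{definition}

Property (b) expresses the effect of measurement error on $B$ as a signed mixture of error-free models. A prior cannot have negative weights, so the negative part must be moved to the other hypothesis. There it acquires measurement error of its own, which the next level of the ladder corrects. The masses involved decay geometrically, and this yields a lower bound.

\begin{proposition}\label{prop:reduction}
Assume that
\begin{enumerate}[(a)]
\item $\kappa\le\rho^2/3000$, and a $(k,D,M)$-ladder of height $\lfloor\log p\rfloor$ exists with $D\ge\max(k,6)$;
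\item $p/T\ge D^{16}$ and $k\log(p/T)\ge8\log p$.
\end{enumerate}
Then every level $0<\delta\le D^{-6k}/M$ is undetectable.
\end{proposition}

We construct two ladders, one for each part of Theorem \ref{thm:lower}.

\begin{proposition}\label{prop:ladder1}
For every $k$ there are $D$ and $M$, depending only on $k$ and $\rho$, such that $(k,D,M)$-ladders of every height exist.
\end{proposition}

\begin{proposition}\label{prop:ladder2}
There is $D_0$, depending only on $\rho$, such that a $(k,D,2D^{10k})$-ladder of height $n\ge1$ exists whenever $D\ge D_0k^2n$.
\end{proposition}

Proposition \ref{prop:ladder1} is the central step. If coordinates could be hidden, measurement error would be easy to imitate: hide $x_t$, and observe a second layer that copies it and adds its own innovation. Every coordinate of \eqref{eq:model} is observed, but we show that signed combinations of observed networks can act as hidden noise up to order $k$. Repeating this construction attaches more and more edges to the same vertices, so that the norm would grow without bound. We prevent this by shrinking whole cuts of the network on a dyadic schedule, at a bounded average cost per level. Proposition \ref{prop:ladder2} instead corrects the moments one at a time with signed cycles. Its constants depend on the height, but they are explicit in $k$.

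\section{Symmetric Transition Matrices}
\label{sec:sym}

A symmetric $A$ commutes with $\Sigma$, so \eqref{eq:YW} gives $\Gamma_0\Gamma_2-\Gamma_1^2=\se\Gamma_2$. Therefore
\begin{equation}\label{eq:sym}
\se=\frac{\tau(\Gamma_0\Gamma_2)-\tau(\Gamma_1^2)}{\tau(\Gamma_2)},\qquad \tau(\Gamma_2)=\tau(A\Sigma A^\top)\ge\kappa/K .
\end{equation}
This is the trace form of the familiar moment equation for a scalar autoregression in noise. We estimate the three traces as in Step 1 of Algorithm \ref{alg}, and truncate the ratio to $[0,K]$.

\begin{theorem}\label{thm:sym}
\begin{enumerate}[(a)]
\item If $T\ge C\log p$, this estimator has error at most $C\{(pT)^{-1/2}+T^{-1}\}$ with probability at least $3/4$, at every parameter in $\cP_{\rm sym}$.
\item If $\kappa\le\rho^2/3000$, then $\cR(\cP_{\rm sym})\ge c\{(pT)^{-1/2}+T^{-1}\}$ for all $p$ and $T$.
\end{enumerate}
\end{theorem}

At $p=T^2$, for example, the minimax error is of order $1/T$ for undirected networks and of order one for directed ones. Neither class admits the rate $T^{-3/2}$ that pooling $pT$ observations would suggest.

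\section{Discussion}
\label{sec:disc}

We have determined when the two noise sources in \eqref{eq:model} can be separated without sparsity. Dimension helps at the full rate until it is comparable with the length of the series. Beyond that point it stops helping for undirected networks, and it destroys consistency for directed ones.

The consistency threshold and the symmetric rate are sharp, but some gaps remain. For $T\le p/(\log p)^{49}$, the exponents in Theorems \ref{thm:upper}(b) and \ref{thm:lower}(b) differ by a factor of order $\log\log p$. We do not determine the rate for $p/(\log p)^C\le T\le Cp\log p$. The lower bounds are proved for small fixed $\kappa$, and $\delta_\alpha$ is not explicit. Algorithm \ref{alg} uses the constants of the class and is meant to establish rates; we have not studied it numerically.

Our hard instances are dense. It remains open how much sparsity restores the rate $(pT)^{-1/2}$ when $p\gg T$, and whether the floor $1/T$ of Theorem \ref{thm:sym} is already present for bounded row sparsity with unknown support.

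\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:ident}}

Let $z=\se-s\in[-1/(2K),K]$ and $\Omega=(\Sigma+zI)^{-1}$. Since $K^{-1}I\preceq\Sigma\preceq K(1-\rho^2)^{-1}I$, the commuting matrices $\Sigma$ and $\Omega$ have eigenvalues in $[c,C]$. From \eqref{eq:YW} and $\Sigma\Omega=I-z\Omega$,
\[
F_1=(\se+\sn)I+zU,\qquad F_2=zA\Omega A\Sigma,\qquad\text{where } U=A\Sigma\Omega A^\top .
\]
Write $|M|^2=\tau(MM^\top)$. Then $\psi(s)=z^2\chi(z)$, with $\chi=|U-\tau(U)I|^2+|A\Omega A\Sigma|^2$. Both $\chi$ and $|\chi'|$ are at most $C$.

Let $V=\Omega A^\top A\Omega$. Since $\Sigma\Omega\preceq C\Sigma^2$, we have $\tau(UV)\le C|A\Omega A\Sigma|^2$. Moreover $\tau(U)\ge c\kappa$ and $\tau(V)\ge c\kappa$. By the Cauchy--Schwarz inequality,
\[
c\kappa^2\le\tau(U)\tau(V)\le\tau(UV)+|U-\tau(U)I|\,|V|\le C(\chi+\chi^{1/2}).
\]
Hence $\chi\ge\chi_0$ for a constant $\chi_0>0$, which gives (a). Finally, $\psi'(s)=(s-\se)(2\chi+z\chi')$. Part (b) follows on choosing $z_0$ with $z_0\sup|\chi'|\le\chi_0$. \qed

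\subsection{Proof of Theorem \ref{thm:upper}}

Let $\DD$ be the complex disc $|s|\le\se+1/(2K)$. Because $(\se+K^{-1})I\preceq\Gamma_0\preceq c_0I$, we have $\|P_s\|_2\le\gamma:=1-1/(2Kc_0)$ on $\DD$.

\begin{lemma}\label{lem:term}
Let $T\ge8r$. The $r$ segments used for the terms with $r$ factors can be coupled with independent segments having the same marginal laws, with failure probability at most $C\sqrt{rp}\,\rho^{T/(2r)}$. Computed from the independent segments, the estimate of each such term is unbiased. For $s\in\DD$, its variance is at most $Cr^2(pT)^{-1}(\gamma^2+C_1rp/T)^{r-1}$, where $C_1$ is a constant.
\end{lemma}

\begin{proof}
Let $n=\lfloor T/(2r)\rfloor$, and let $\Delta=A^{n+1}\Sigma(A^{n+1})^\top$. The mutual information of $x_0$ and $x_{n+1}$ is $\frac12\log\{\det\Sigma/\det(\Sigma-\Delta)\}$. This is at most $Cp\rho^{2(n+1)}$, since $\Sigma-\Delta\succeq\sn I$. By the chain rule and the Markov property, the Kullback--Leibler divergence of the joint law of the segments from the product of their marginals is at most $r$ times as large. Pinsker's inequality gives the coupling.

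Now take the segments to be independent, and write the $i$th estimated factor as $M_i+\Xi_i$. The $\Xi_i$ are independent and centered, which gives unbiasedness. The covariance of a stacked segment has spectral norm at most $C$. The variance formula for Gaussian quadratic forms therefore gives $\Var\tr(H^\top\Xi_i)\le v\|H\|_F^2$ for every $H$, with $v=C_1r/T$.

Expand the product. Summands that involve different subsets of the $\Xi_i$ are uncorrelated. A summand with $j\ge1$ of them has the form $p^{-1}\tr(\Xi_{i_1}H_1\cdots\Xi_{i_j}H_j)$, where $\prod_l\|H_l\|_2\le C\gamma^{r-j}$. It is a linear functional of $\Xi_{i_1}\otimes\cdots\otimes\Xi_{i_j}$, a tensor whose covariance is at most $v^jI$. The coefficients of this functional have squared norm $p^{-2}\prod_l\|H_l\|_F^2\le Cp^{j-2}\gamma^{2(r-j)}$. The total variance is thus at most
\[
Cp^{-2}\{(\gamma^2+vp)^r-\gamma^{2r}\}\le Crvp^{-1}(\gamma^2+vp)^{r-1}.\qedhere
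\]
\end{proof}

Suppose $T\ge8k$, and apply the coupling separately for each $r\le k$. The total failure probability is at most $Ck^2\sqrt p\,\rho^{T/(2k)}$. The terms with more than $k$ factors sum to at most $Ce^{-ck}$ on $\DD$. By Minkowski's inequality, the coupled estimates satisfy $\sup_{s\in\DD}\EE|\hat u_i(s)-u_i(s)|\le Ce_k$, where
\[
e_k=e^{-ck}+(pT)^{-1/2}\sum_{r\le k}r^2(\gamma^2+C_1kp/T)^{(r-1)/2}.
\]
The functions $\hat u_i-u_i$ are analytic on a neighborhood of $\DD$. Cauchy's formula bounds them and their derivatives on $[0,\se+z_0]$ by $C\int_{\partial\DD}|\hat u_i-u_i|\,|ds|$.

We claim that the estimation error is at most $Ce_k$. Since it never exceeds $K$, we may assume that $e_k$ is below a small constant. By Markov's inequality, with probability at least $7/8$ the coupled estimates satisfy
\[
|\hat\psi-\psi|+|\hat\psi'-\psi'|\le e':=Ce_k\quad\text{on }[0,\se+z_0].
\]
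Now use Proposition \ref{prop:ident}. The first condition in Step 3 fails for $s\le\se-z_0$. The second fails for $\se-z_0\le s<\se-e'/\chi_0$. Both hold at $s=\se+e'/\chi_0$. So the error is at most $e'/\chi_0$. It remains to choose $k$, and to check that the coupling fails with probability at most $1/8$.

For (a), take $k=\lceil C_2\log(pT)\rceil$, with $C_2$ so large that $e^{-ck}\le(pT)^{-1/2}$. If $T\ge Cp\log p$ with $C$ large, then $C_1kp/T\le(1-\gamma^2)/2$, and so $e_k\le C(pT)^{-1/2}$. Also $p\le T$ and $k\le3C_2\log T$, so that $T\ge8k$ and the coupling probability is as required.

For (b), let $\theta=\log(2+p\log p/T)$ and $k=\lfloor c_2\log p/\theta\rfloor$. Choose $c_2\le1/2$ so small that $C_1k\le\log p$. If $k$ is below a constant, the bound is trivial. Otherwise $p$ is large and $\theta\le\frac12\log p$. Then $T\ge\sqrt p$, which again takes care of the coupling. Since $\gamma^2+C_1kp/T\le e^\theta$, we get $e_k\le e^{-ck}+k^3p^{-1/4}\le Ce^{-c'k}$ for a constant $c'>0$. \qed

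\subsection{Two lemmas on Gaussian mixtures}

In this subsection and its applications, data are arrays with $T$ columns. Densities, norms and orthogonality of functions refer to the standard Gaussian law. A coordinate $\zeta$ of a uniform unit vector in $\RR^q$ satisfies $\EE\zeta^{2j}\le(2j-1)!!/q^j$, and hence
\begin{equation}\label{eq:sphere}
\EE e^{a\zeta^2}\le(1-2a/q)^{-1/2},\qquad 0\le a<q/2 .
\end{equation}

\begin{lemma}\label{lem:det}
Let $f$ and $\tilde f$ be the densities of $N(0,I+E)$ and $N(0,I+\tilde E)$, where $\|E\|_2,\|\tilde E\|_2\le1/2$. Then $\langle f,\tilde f\rangle\le\exp\{\frac12\tr(E\tilde E)+\frac12\|E\tilde E\|_F^2\}$.
\end{lemma}

\begin{proof}
With $X=E\tilde E$, a Gaussian integral gives $\langle f,\tilde f\rangle=\det(I-X)^{-1/2}=\exp\{\sum_{l\ge1}\tr(X^l)/(2l)\}$. For $l\ge2$, use $|\tr(X^l)|\le\|X\|_F^2\,4^{-(l-2)}$.
\end{proof}

For a function $g$ on $\RR^{q\times T}$, let $\Pi g(Y)$ be the average of $g(OY)$ over a Haar orthogonal $q\times q$ matrix $O$.

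\begin{lemma}\label{lem:haar}
Let $j\le h\le q$. If $g\in L^2$ depends only on the first $h$ rows and is orthogonal to all polynomials of degree less than $2j$, then $\|\Pi g\|^2\le(648h/q)^j\|g\|^2$.
\end{lemma}

\begin{proof}
Since $\Pi$ is an orthogonal projection, $\|\Pi g\|^2=\EE\{g(Y)g(OY)\}$. Fix $O$, and let $V$ be its upper left $h\times h$ corner. Express the first $h$ rows of $Y$ and of $OY$ in the singular bases of $V$. Their entries then form independent Gaussian pairs with correlations in $[0,\|V\|_2]$. In either basis, the Hermite expansion of $g$ starts at degree $2j$ or higher. By Mehler's formula and the Cauchy--Schwarz inequality, the conditional expectation is at most $\|V\|_2^{2j}\|g\|^2$.

The unit sphere of $\RR^h$ has a $1/4$-net of size at most $9^h$, and $\|V\|_2\le2\max u^\top Vw$ over pairs in the net. Each $u^\top Vw$ is distributed as $\zeta$. Hence $\EE\|V\|_2^{2h}\le4^h81^h(2h/q)^h=(648h/q)^h$. Jensen's inequality finishes the proof.
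\end{proof}

\subsection{Proof of Proposition \ref{prop:reduction}}

Set $n=\lfloor\log(p/T)/(8\log D)\rfloor-1$, $d=D^{n+1}$ and $\varepsilon=M\delta\le D^{-6k}$. By assumption (b), $n\ge1$ and $\log(p/T)/(24\log D)\le n\le\log p$. Therefore
\begin{equation}\label{eq:sizes}
d\le(p/T)^{1/8},\qquad \varepsilon^n\le(T/p)^{k/4}\le p^{-2}.
\end{equation}

\emph{Step 1: two laws for a block.} Let $\nu_0^+=\nu_0^-$ be the unit mass at $B_0$. For $j\ge1$, let $\nu_j^+-\nu_j^-$ be the Jordan decomposition of $\int\lambda_B\,d\nu_{j-1}^-(B)$. Then $\|\nu_j^\pm\|\le\varepsilon^j$, and
\[
\int(Z_\delta-Z_0)\,d\nu_{j-1}^-=\int Z_0\,d\nu_j^+-\int Z_0\,d\nu_j^- .
\]
Summing over $j\le n$ gives
\begin{equation}\label{eq:match}
\sum_{j=0}^n\int Z_0\,d\nu_j^+=\sum_{j=0}^{n-1}\int Z_\delta\,d\nu_j^-+\int Z_0\,d\nu_n^- .
\end{equation}
Evaluating at $W=0$ shows that the two sides have the same total mass, which lies in $[1,1+2\varepsilon]$. Dividing by it, we obtain probability laws $\pi$ (left side) and $\pi'$ (right side) on \emph{blocks}, meaning pairs of a matrix and an error variance. Under $\pi$ the error variance is $0$. Under $\pi'$ it is $\delta$, except with probability at most $p^{-2}$. Under either law the matrix is $B_0$ with probability at least $0.99$, its size is at most $d$, and its mean size is at most $2+\sum_{j\ge1}\varepsilon^jD^{j+1}\le3$.

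\emph{Step 2: the priors.} Draw $L=\lfloor p/8\rfloor$ independent blocks, all from $\pi$ or all from $\pi'$. For each block run an independent series \eqref{eq:model} whose two variances sum to one. Append standard white noise coordinates up to dimension $p$, and multiply by a Haar orthogonal matrix. If the blocks do not fit, output zero.

By Hoeffding's inequality, the total size of up to $L$ independent blocks, each from either law, exceeds $p/2$ with probability at most $e^{-p/(4d^2)}\le e^{-p^{3/4}/4}$. Likewise, at least $p/10$ of the $L$ matrices equal $B_0$, except with probability $e^{-cp}$. White noise is the model with transition matrix zero under any split of the variance, and rotations preserve isotropy. So, outside an event of probability $C/p$ for the blocks, the data follow \eqref{eq:model} with $\|A\|_2\le2b$ and $\|A\|_F^2\ge b^2p/10\ge\kappa p$. The variances are $(0,1)$ in one case and $(\delta,1-\delta)$ in the other. It suffices to show that the two laws of the data are within $C/p$ in total variation.

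\emph{Step 3: one block.} Pad a block with white noise to $h=d^2T$ rows, and apply a Haar rotation of $\RR^h$. Let $f$ be the resulting density. Given the rotation, the covariance is $I+E$ with $E=(U\otimes I_T)G(U\otimes I_T)^\top$, where $U$ has at most $d$ orthonormal columns. Since $2b\le1/8$, the covariance of the latent series has eigenvalues in $[(9/8)^{-2},(7/8)^{-2}]$, and so $\|G\|_2\le1/3$.

For an independent copy $\tilde U$ and $V=U^\top\tilde U$, we have $\tr(E\tilde E)\le T\|V\|_F^2/9$ and $\|E\tilde E\|_F^2\le T\|V\|_F^2/81$. Lemma \ref{lem:det}, Jensen's inequality and \eqref{eq:sphere} give
\[
\|f\|^2\le\EE e^{T\|V\|_F^2/8}\le\EE e^{d^2TV_{11}^2/8}\le2 .
\]
Let $g=\int f\,d\pi-\int f\,d\pi'$, so that $\|g\|\le2\sqrt2$. By \eqref{eq:Z} and \eqref{eq:match}, $g$ is orthogonal to every polynomial of degree at most $k$ in the entries of $Y^\top Y$. By the first fundamental theorem for the orthogonal group \citep{Weyl}, every polynomial in $Y$ that is invariant under $Y\mapsto OY$ is a polynomial in $Y^\top Y$, of half the degree. Since $g$ is itself invariant, it is orthogonal to all polynomials in $Y$ of degree less than $2(k+1)$.

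\emph{Step 4: all blocks.} Change the laws of the blocks from $\pi$ to $\pi'$ one at a time. At each change, condition on the other blocks, and suppose their total size is at most $p/2$. The remaining $q\ge p/2$ rows hold the changing block and white noise. Rotating the first $h$ of these rows at random, and then all $q$ of them, does not alter the law of the final data. The change therefore costs at most $\|\Pi g\|/2$ in total variation.

By \eqref{eq:sizes} and $p/T\ge6^{16}$, we have $648h/q\le1296(T/p)^{3/4}\le(T/p)^{1/2}$. Also $k+1\le h$. Lemma \ref{lem:haar} bounds the cost by $\sqrt2\,(T/p)^{k/4}\le\sqrt2\,p^{-2}$. The total over all changes is at most $L(\sqrt2\,p^{-2}+e^{-p^{3/4}/4})\le C/p$. \qed

\subsection{Proof of Proposition \ref{prop:ladder1}}

View a matrix $B$ as a directed graph with an edge $j\to i$ of weight $B_{ij}$ whenever $B_{ij}\ne0$. All graphs below are acyclic, so their matrices are nilpotent. The \emph{load} of a vertex is the sum of the absolute weights of its incident edges. The spectral norm is at most the largest load.

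Let $S$ be the backshift on $\ell^2(\ZZ)$, and let $R_B=(I-B\otimes S)^{-1}$. The latent series with unit innovations has covariance operator $R_BR_B^*$. We write $W$ also for $I\otimes W$. For a centered Gaussian series with covariance operator $\Phi$, the logarithm of the expectation in \eqref{eq:Z} is $\Lambda(\Phi)=\sum_{j=1}^k\tr\{(W\Phi)^j\}/(2j)$. Let $\Lambda_1$ be its value for scalar standard white noise. For $B$ of size $m$,
\begin{equation}\label{eq:ell}
\ell_\delta(B):=\log Z_\delta(B)=\Lambda\{(1-\delta)R_BR_B^*+\delta I\}-m\Lambda_1 .
\end{equation}
We repeatedly use the following consequence of Lagrange interpolation.
\begin{quote}
(P) If a polynomial map from $\RR^r$ to a vector space takes values in a subspace on a product of $r$ infinite sets, then all its coefficients and values lie in that subspace.
\end{quote}

\emph{Step 1: imitating hidden white noise.} A \emph{source} is a pair $(N,f)$ of an acyclic matrix and a vector. It runs the series $\xi_{t+1}=N\xi_t+\eta_t$ with unit innovations. It \emph{feeds} a vertex by adding $f^\top\xi_{t-1}$ to the equation for that vertex at time $t$.

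Tilt the law of $\xi$ by $\exp(\frac12\sum W_{st}\xi_s^\top\xi_t)$. The tilted law is centered Gaussian with covariance $\Phi(I-W\Phi)^{-1}$, where $\Phi=R_NR_N^*$. Let $Q_{N,f}$ be the tilted covariance of $(f^\top\xi_{t-1})_t$, regarded as an operator-valued Taylor polynomial in $W$. The set $\cQ$ of all $Q_{N,f}$ is a convex cone, because sources can be added directly and $f$ can be rescaled. We claim that
\begin{equation}\label{eq:hidden}
I\in\spn\cQ .
\end{equation}

Let $H=(I-W)^{-1}$ and $\Theta=WH=H-I$. Feed a new vertex by a source with tilted covariance $uQ$, where $u\ge0$ and $Q\in\cQ$, and use the new vertex as the output. The result is a source with tilted covariance
\[
S(I+uQ)\{I-W(I+uQ)\}^{-1}S^*=S\Big\{H+\sum_{r=0}^ku^{r+1}HQ(\Theta Q)^rH\Big\}S^* .
\]
By (P), this lies in $\spn\cQ$ for all $Q\in\spn\cQ$ and all real $u$, and so does the coefficient of each power of $u$. Consequently, if $Q\in\spn\cQ$, then $\spn\cQ$ contains
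\[
Q'=S\Big\{H-\sum_{r=1}^k(-1)^{r-1}r\,HQ(\Theta Q)^rH\Big\}S^* .
\]
Suppose that $Q-I$ has no terms of degree below $j$ in $W$. Replacing $Q$ by $I$ in the last sum changes only terms of degree at least $j+1$, because $r\ge1$. Since $\sum_{r\ge1}(-1)^{r-1}r\Theta^r=\Theta H^{-2}$, the replacement gives $S(H-\Theta)S^*=I$. So $Q'-I$ has no terms of degree below $j+1$. Starting from $Q=0$ and iterating $k+1$ times proves \eqref{eq:hidden}.

\emph{Step 2: imitating measurement error.} A \emph{template} is an acyclic matrix $N$ with a set of marked vertices, no two of which are joined by a directed path. Let $J$ be the diagonal indicator matrix of the marks. The template acts on acyclic matrices by
\[
\cE(B)=J\otimes B+N\otimes I_m ,
\]
where $m$ is the size of $B$. The result is acyclic and contains one copy of $B$ for each mark. Let $\cV$ be the linear span, over all templates, of the maps $B\mapsto\ell_0\{\cE(B)\}$. We claim that $\ell_\delta\in\cV$ for all $\delta\in[0,1]$.

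Take a marked vertex, joined to an unmarked one by an outgoing edge of weight $\beta$. Feed the two vertices by separate sources $(N_1,f_1)$ and $(N_2,f_2)$, with tilted covariances $Q_1$ and $Q_2$. For this template, $\cE(B)$ contains $m$ independent copies of each source. Integrating over them by the tilting formula gives
\begin{align*}
\ell_0\{\cE(B)\}={}&m\,\ell_0(N_1)+m\,\ell_0(N_2)\\
&+\Lambda\big[R_{\tilde B}\diag\{I_m\otimes(I+Q_1),\,I_m\otimes(I+Q_2)\}R_{\tilde B}^*\big]-2m\Lambda_1,
\end{align*}
where $\tilde B=\left(\begin{smallmatrix}B&0\\ \beta I&0\end{smallmatrix}\right)$. The first two summands belong to $\cV$, as they come from templates without marks. So the second line belongs to $\cV$. It is a polynomial of degree at most $k$ in $(Q_1,Q_2)$. By (P) and \eqref{eq:hidden}, it stays in $\cV$ when we put $I+Q_1=u^2I$ and $I+Q_2=v^2I$, for any real $u$ and $v$. The argument of $\Lambda$ is then the covariance of the series
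\[
\big(u\,x_t,\ \ \beta u\,x_{t-1}+v\,w_t\big),
\]
where $x$ is the latent series of $B$ with unit innovations and $w$ is independent standard white noise.

The choice $u=0$, $v=1$ shows that the map $B\mapsto m\Lambda_1$ is in $\cV$. Next take $u>0$, $v=\sqrt\delta$ and $\beta=\sqrt{1-\delta}/u$. We obtain a polynomial in $u$ of degree at most $2k$, with values in $\cV$. By stationarity, its constant coefficient is $\ell_\delta(B)-m\Lambda_1$. The claim follows from (P).

Now let $\cW$ be the span of the maps $Z_0\circ\cE$. Direct sums of templates are templates, so $\exp(\sum_ia_i\,\ell_0\circ\cE_i)\in\cW$ for positive integers $a_i$. This expression is a polynomial of degree at most $k$ in the $a_i$, because $\ell_0$ vanishes at $W=0$. By (P) it lies in $\cW$ for all real $a_i$, and hence $Z_\delta\in\cW$. As $Z_\delta$ is a polynomial of degree at most $k$ in $\delta$, its coefficients lie in $\cW$ too.

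If $N$ has size $r$, a directed path in $\cE(B)$ uses fewer than $r$ edges of $N\otimes I$. So $Z_0(J\otimes B+tN\otimes I)$ is a polynomial in $t$ of degree at most $2kr$, whatever $B$ is. By (P), $\cW$ is spanned by templates whose loads are at most $b$. Altogether, there are finitely many such templates $\cE_i$ and a constant $M'\ge1$, depending only on $k$ and $b$, with
\begin{equation}\label{eq:onestep}
Z_\delta(B)-Z_0(B)=\sum_ia_i(\delta)\,Z_0\{\cE_i(B)\},\qquad\sum_i|a_i(\delta)|\le M'\delta,
\end{equation}
for every acyclic $B$ and every $\delta\in[0,1]$. Let $D\ge\max(k,6)$ bound the sizes of these templates.

\emph{Step 3: shrinking a cut.} Call a vertex set $U$ \emph{convex} if no directed path leaves it and returns. Let $B^{U,t}$ be obtained from $B$ by multiplying by $t$ the weight of every edge with exactly one endpoint in $U$. If $U$ is convex, a directed path contains at most two such edges. So $R_{B^{U,t}}$ has degree at most $2$ in $t$, and $Z_0(B^{U,t})$ has degree at most $4k$. Interpolation at $4k+1$ fixed points $t_i\in(0,1/4]$ gives
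\begin{equation}\label{eq:cut}
Z_0(B)=\sum_iw_i\,Z_0(B^{U,t_i}),\qquad\sum_i|w_i|=M''.
\end{equation}
The constant $M''\ge1$ depends only on $k$, however many edges are shrunk.

\emph{Step 4: the ladder.} Each vertex will carry a label, the level at which it was created. Both vertices of $B_0$ have label $0$. Given $B\in\cC_{j-1}$, first apply \eqref{eq:onestep}. Vertices in the marked copies of $B$ keep their labels, and all others receive label $j$. Then, for each $i\ge0$ such that $2^i$ divides $j$, apply \eqref{eq:cut} to each resulting matrix, with $U$ the set of vertices of label at most $j-2^i$. This defines $\lambda_B$, and $\cC_j$ is the set of matrices so obtained. Their size is at most $2D^j$.

The sets $\{\text{label}\le g\}$ are convex, by induction. Indeed, a directed path of $\cE_i(B)$ that begins and ends in marked copies cannot use a template edge, so it stays in one copy of $B$. The first $j$ levels use $\sum_i\lfloor j/2^i\rfloor\le2j$ cuts. Hence Definition \ref{def:ladder}(b) holds with $M=M'(M'')^2$.

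It remains to bound the load of a vertex of label $g$ in a matrix of $\cC_j$. Each level $g'\in[g,j]$ gave it new edges of total absolute weight at most $b$. For $g'>g$, these edges lead to vertices of label $g'$. They are shrunk by a factor of at least $4$ once for every dyadic interval $(a2^i,(a+1)2^i]$ that contains $g'$ and lies in $(g,j]$, namely by the cut made at level $(a+1)2^i$. Split the integers in $(g,j]$ into maximal dyadic intervals. There are at most two of each length. Every $g'$ in such an interval of length $2^i$ lies in $i+1$ dyadic subintervals of it. The load is therefore at most
\[
b+\sum_{i\ge0}2\cdot2^i\cdot4^{-(i+1)}\,b=2b .
\]
This verifies Definition \ref{def:ladder}(a). \qed

\subsection{Proof of Proposition \ref{prop:ladder2}}

For $j\ge1$, let $\cC_j$ consist of the acyclic directed multigraphs with fewer than $D$ vertices, at most two edges at each vertex, edge weights $\pm b$, and no directed path longer than $1+jk$. The weights of parallel edges are added in the matrix. Definition \ref{def:ladder}(a) is then clear.

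\emph{Step 1: a path expansion.} We use the trek rule of path analysis; see \citet{STD}. A \emph{trek} takes $l$ steps against the edges and then $l'$ steps along them, with $l+l'\ge1$. Its \emph{lag} is $l-l'$. A \emph{circuit} $\omega$ is a sequence of treks, each starting where the previous one ends, that returns to its initial vertex. Let $|\omega|$ be the number of its treks, $\mathbf a(\omega)$ its sequence of lags, and ${\rm wt}(\omega)$ the product of the weights of the edges traversed.

With $\Theta=W(I-W)^{-1}$, equation \eqref{eq:ell} reads $\ell_\delta(B)=-\frac12\log\det\{I-(1-\delta)\Theta(R_BR_B^*-I)\}$. Also $R_BR_B^*-I=\sum_{l+l'\ge1}B^l(B^\top)^{l'}\otimes S^{l-l'}$. Hence
\[
\ell_\delta(B)=\sum_{|\omega|\le k}\frac{(1-\delta)^{|\omega|}}{2|\omega|}\,{\rm wt}(\omega)\,X_{\mathbf a(\omega)},\qquad X_{(a_1,\dots,a_r)}=\tr(\Theta S^{a_1}\cdots\Theta S^{a_r}).
\]
The quantity $X_{\mathbf a}$ is unchanged by cyclic shifts of $\mathbf a$, and by reversing $\mathbf a$ and changing its signs. Treat these equivalence classes as commuting indeterminates, where $X_{(a_1,\dots,a_r)}$ has degree $r$, and discard monomials of degree above $k$. Identities in this algebra imply the corresponding identities in $W$.

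Write $|\mathbf a|=\sum_i|a_i|$, and define $\|X_{(a_1,\dots,a_r)}\|=D^{-10r}b^{-|\mathbf a|-2r}$. Extend this multiplicatively to monomials, and as a weighted $\ell_1$ norm to polynomials. The norm is submultiplicative. In our graphs at most $D^2$ treks start at any vertex, and a trek of lag $a$ has length at least $|a|$. For $D_0$ large, the norms of all the summands of $\ell_0(B)$ therefore add up to at most
\[
\sum_{r\ge1}D\,(D^2b^{-2}D^{-10})^r\le D^{-6}.
\]
It follows that $\|Z_\delta(B)-Z_0(B)\|\le k\delta\|Z_0(B)-1\|\le\delta$.

\emph{Step 2: isolating one indeterminate.} Given $\mathbf a=(a_1,\dots,a_r)$, build an undirected cycle with sinks $v_1,\dots,v_r$, and set $v_{r+1}=v_1$. The $i$th \emph{arc} has an apex, from which directed paths of lengths $1+\max(a_i,0)$ and $1+\max(-a_i,0)$ lead to $v_i$ and $v_{i+1}$. Give one edge the weight $\pm b$ and all others the weight $b$, and call the matrix $B_{\mathbf a}^\pm$. Suppose it has fewer than $D$ vertices. Then $\ell_0(B_{\mathbf a}^\pm)=\ell^{\rm ev}\pm\ell^{\rm od}$, where the circuits are split by the parity of their winding number.

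Consider a circuit with nonzero winding number. A sink can only be an endpoint of a trek, so each trek lies in one arc. The circuit crosses every arc in the direction of its winding. Call a trek \emph{full} if it makes such a crossing by itself. Each arc contains either a full trek or at least two treks. So the circuit has $r+e$ treks for some $e\ge0$, and at most $2e$ of them are not full.

For $e=0$ there are exactly $2r$ such circuits. They contribute $b^{|\mathbf a|+2r}X_{\mathbf a}$ to $\ell^{\rm od}$, a term of norm $D^{-10r}$. For $e\ge1$, a circuit is determined by its initial vertex, its direction, and the positions and choices of the treks that are not full. There are at most $2D(1+kD^2)^{2e}\le2D(4D^6)^e$ possibilities. A full trek of lag $a$ has length $|a|+2$, so each of them contributes a term of norm at most $D^{-10(r+e)}b^{-4e}$. The total over $e\ge1$ is at most $16b^{-4}D^{-3}D^{-10r}$. For $D_0$ large, we conclude that
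\begin{equation}\label{eq:mask}
\tfrac12\{Z_0(B_{\mathbf a}^+)-Z_0(B_{\mathbf a}^-)\}=e^{\ell^{\rm ev}}\sinh\ell^{\rm od}=b^{|\mathbf a|+2r}X_{\mathbf a}+\text{remainder}.
\end{equation}
The remainder has norm at most $D^{-2}D^{-10r}$. Its monomials have degree above $r$, and its lags are at most $1+\max_i|a_i|$ in absolute value.

\emph{Step 3: representing a polynomial.} Let $X$ be a nonconstant monomial of degree at most $k$, and multiply the identities \eqref{eq:mask} for its factors. Since $Z_0$ is multiplicative over direct sums, the left side is the integral of $Z_0$ against a signed measure of norm at most $1$. The right side is a multiple of $X$ with norm at least $D^{-10k}$, plus terms of higher degree. The relative norm of those terms is at most $(1+D^{-2})^k-1\le1/2$.

By linearity, every polynomial $F$ without constant term can be written as $F=\int Z_0\,d\lambda+F'$, where $\|\lambda\|\le D^{10k}\|F\|$ and $\|F'\|\le\|F\|/2$. The lowest degree of $F'$ exceeds that of $F$, and its largest absolute lag is larger by at most one. After $k$ rounds the remainder vanishes, and the accumulated measure has norm at most $2D^{10k}\|F\|$.

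Apply this to $F=Z_\delta(B)-Z_0(B)$ with $B\in\cC_{j-1}$, whose lags are at most $1+(j-1)k$ in absolute value. Every graph used has no directed path longer than $1+jk$, and has at most $k(2+jk)<D$ vertices. It therefore lies in $\cC_j$, which verifies Definition \ref{def:ladder}(b). \qed

\subsection{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor}}

For (a), take $k=\lceil8/\alpha\rceil$ and the constants $D\ge\max(k,6)$ and $M$ of Proposition \ref{prop:ladder1}. Since $p/T\ge p^\alpha$, Proposition \ref{prop:reduction} applies for large $p$, with $\delta_\alpha=D^{-6k}/M$.

For (b), take $k=\lceil8\log p/\log(p/T)\rceil$ and $D=\lceil D_0k^2\log p\rceil$. For large $p$ we have $k\le\log p$ and $D^{16}\le(\log p)^{49}\le p/T$. By Propositions \ref{prop:reduction} and \ref{prop:ladder2}, every level up to $D^{-16k}/2\ge(\log p)^{-50k}$ is undetectable. It remains to note that $k\le9\log p/\log(p/T)$.

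Corollary \ref{cor}(a) follows from Theorem \ref{thm:upper}(b), and from Theorem \ref{thm:lower}(a) along a subsequence. Part (b) follows from Theorems \ref{thm:upper}(a) and \ref{thm:sym}(b), because $\cP_{\rm sym}\subset\cP$. Part (c) follows from Theorem \ref{thm:lower}(b). \qed

\subsection{Proof of Theorem \ref{thm:sym}}

Apply Lemma \ref{lem:term} with $r\le2$. The coupling fails with probability at most $1/8$ when $T\ge C\log p$, and each coupled trace estimate has variance at most $C\{(pT)^{-1}+T^{-2}\}$. Chebyshev's inequality and \eqref{eq:sym} give (a).

For (b), it suffices to find priors on $\cP_{\rm sym}$ with $\se=0$ and $\se=\delta$ whose laws of the data are at total variation distance below $1/2$; then $\cR(\cP_{\rm sym})\ge\delta/2$. Let $a=\rho/8$, and let $I_T+G$ be the covariance matrix of a scalar autoregression with coefficient $a$ and unit innovations. As before, $\|G\|_2\le1/3$. The parameters $(aI,0,1)$ and $(aI,\delta,1-\delta)$ give the covariances $I_p\otimes(I+G)$ and $I_p\otimes\{I+(1-\delta)G\}$. Their Kullback--Leibler divergence is at most $CpT\delta^2$, which yields the bound $c(pT)^{-1/2}$.

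Let $h=\lceil C_3T\rceil\ge3$ for a large constant $C_3$. If $p<h$, the bound just proved already exceeds $c/T$. Otherwise take $L=\lfloor p/h\rfloor$ blocks of size $h$, and leave the remaining coordinates as standard white noise. Under the first hypothesis, each block has matrix $aI_h$, and $(\se,\sn)=(1/h,1-1/h)$. Under the second, each block has matrix $a(I_h-uu^\top)$ with its own independent uniform unit vector $u$, the $Lh$ coordinates are rotated by a Haar matrix, and $(\se,\sn)=(0,1)$. All these parameters lie in $\cP_{\rm sym}$, since $\|A\|_F^2\ge a^2p/4$.

Whiten each row by $\Phi=I+(1-1/h)G$. The first law on the $Lh$ rows becomes standard Gaussian. Under the second, before the rotation, a block has covariance $I+E_u\otimes\tilde G$, where
\[
E_u=h^{-1}I_h-uu^\top,\qquad \tilde G=\Phi^{-1/2}G\Phi^{-1/2},\qquad\|\tilde G\|_2\le1/2 .
\]
Let $1+\phi$ be the density of a block, averaged over $u$. This law is symmetric about zero and has covariance $I$, because $\EE E_u=0$. So $\phi$ is orthogonal to all polynomials of degree at most $3$.

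For an independent copy $\tilde u$ and $\zeta=u^\top\tilde u$, we have $\tr(E_uE_{\tilde u})=\zeta^2-1/h$ and $\|E_uE_{\tilde u}\|_F^2\le\zeta^2+3/h^2$. Also $\tr\tilde G^4\le\tr\tilde G^2\le T/4$. Lemma \ref{lem:det} and \eqref{eq:sphere} give
\[
1+\|\phi\|^2\le\EE e^{T\zeta^2/4}\le1+T/h .
\]

The density of all $Lh$ rows is $f=\Pi\prod_{i\le L}\{1+\phi(Y_i)\}$, where $Y_i$ is the $i$th block of rows. A product of $r$ of the factors $\phi(Y_i)$ depends on $rh$ rows, has norm $\|\phi\|^r$, and is orthogonal to all polynomials of degree less than $4r$. Lemma \ref{lem:haar}, with $j=2r$, yields
\[
\|f-1\|\le\sum_{r=1}^L\binom Lr\Big(\frac{648\,r}{L}\Big)^r\|\phi\|^r\le\sum_{r\ge1}\big(648\,e\sqrt{T/h}\,\big)^r .
\]
For $C_3$ large, this is below $1/2$, whatever the number of blocks. Hence $\cR(\cP_{\rm sym})\ge1/(2h)\ge c/T$. \qed

\end{document}
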